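# Exact Minimax Tracking of a Drifting Pole in Seasonally Persistent Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The frequency of a seasonally persistent Gaussian series is allowed to drift, and the whole trajectory of the spectral pole is estimated from one record of length $N$. For trajectories of Hölder smoothness $\beta>0$, the pointwise minimax rate is shown to be $N^{-\beta/(\beta+1)}$. An unknown function can therefore be recovered faster than $N^{-1/2}$ once $\beta>1$. Under uniform loss the minimax risk is determined asymptotically, including its constant, for every $\beta>0$ and every memory parameter $\delta\in(0,1/2)$. The spectrum enters the constant only through one explicit function of $\delta$. The bound is attained by a Whittle-type criterion in which the data are demodulated along each candidate trajectory, with the memory parameter, the short memory structure and the noise all unknown. Asymptotically narrowest fixed-width confidence bands follow. The proofs rest on an area law: the information separating two trajectories is proportional to the area between them in the time-frequency plane.

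## 1 Introduction

In this paper we determine how accurately the frequency of a long memory cycle can be followed when it changes with time. McCoy, Olhede and Stephens (2007) estimated a fixed pole by demodulating the series at each proposed frequency and comparing the resulting Whittle likelihoods. They argued that parameter-dependent transformations of this kind should be useful well beyond their model. For a moving pole the benefit is large. The motion smears the peak of an ordinary periodogram, whereas demodulation along the correct trajectory restores it.

We show that this idea leads to exactly optimal inference. For example, if the trajectory $\xi$ is known only to have Lipschitz constant at most $L$, our main theorem reads

$$
\inf_{\hat\xi}\sup_{\xi}\ \mathrm E\sup_{0\le u\le1}|\hat\xi(u)-\xi(u)|\sim\frac12\sqrt{\frac{L\log N}{\kappa(\delta)N}},
\qquad
\kappa(\delta)=2\delta\int_0^\infty\frac{\tanh\delta y}{\sinh y}\,dy. \tag{1}
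$$

### 1.1 Seasonal Persistence with a Drifting Pole

Write $e(x)=\exp(2\pi ix)$. For a trajectory $\xi:[0,1]\to(0,1/2)$, let $\Phi^\xi_t=N\int_0^{t/N}\xi(u)\,du$ be the number of cycles completed by time $t$. We observe

$$
X_t=2\,\mathrm{Re}\{e(\Phi^\xi_t)Z_t\}+W_t,\qquad t=0,\dots,N-1. \tag{2}
$$

The processes $Z$ and $W$ are independent, stationary and Gaussian, with mean zero. The noise $W$ is real, has a bounded spectral density function (sdf), and may be absent. The envelope $Z$ is proper complex, with 1-periodic sdf

$$
f(\lambda)=f^\dagger(\lambda)|\lambda|^{-2\delta},\qquad |\lambda|\le\tfrac12,\quad 0<\delta<\tfrac12 .
$$

We assume that $f^\dagger$ is continuous and positive. We also assume that $f$ is locally Lipschitz away from the integers, with $|f'(\lambda)|\le Cf(\lambda)/|\lambda|$ on $[-1/2,1/2]$. This second condition is needed only for Proposition 1 and the lower bounds.

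For constant $\xi$ and $W=0$, the series is stationary with sdf $f(\lambda-\xi)+f(-\lambda-\xi)$. Every Gaussian GARMA process (Gray, Zhang and Woodward, 1989) with one interior pole and an invertible ARMA part arises in this way. To see this, let its sdf be $f_G\ge3c>0$. Take a smooth periodic $p$ with values in $[0,1]$, equal to one near $\xi$, such that $p(\lambda)+p(-\lambda)=1$. Then set $f(\lambda-\xi)=c+p(\lambda)\{f_G(\lambda)-2c\}$.

### 1.2 Estimation of the Trajectory

For $\beta>0$ put $r=\lceil\beta\rceil-1$ and

$$
[g]_\beta=\sup_{u\ne u'}\frac{|g^{(r)}(u)-g^{(r)}(u')|}{|u-u'|^{\beta-r}} .
$$

Fix $L>0$ and $\xi_*\in(0,1/4)$. The parameter space is

$$
\mathcal H=\{\xi:[0,1]\to[\xi_*,\tfrac12-\xi_*]\ :\ [\xi]_\beta\le L\}.
$$

The class $\mathcal H$ is known, while $f$, $\delta$ and the law of $W$ are fixed but unknown. The letters $c,C$ denote positive constants that do not depend on $N$ or $\xi$.

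### 1.3 The Demodulated Periodogram and Likelihood

A *window* is a set $u_0+hS\subset[0,1]$, where $S$ is a fixed compact interval. A *taper* is a Lipschitz function $\chi:\mathbb R\to[0,1]$ supported in $S$. Given a bandwidth $\epsilon$, write

$$
\ell=Nh,\qquad s_t=(t-Nu_0)/\ell,\qquad k=\ell\epsilon .
$$

The periodogram demodulated along a candidate $\zeta\in\mathcal H$ is

$$
I_\zeta(\lambda)=\Big|\sum_t\chi(s_t)X_t\,e(-\Phi^\zeta_t-\lambda t)\Big|^2 .
$$

Demodulation is unitary, so the determinant term of the Whittle likelihood does not involve $\zeta$. What remains is $-\int I_\zeta/f$. We replace $1/f$ by a bounded weight that imitates it near the origin.

A *weight* is a function $w=\sigma^2$, where $\sigma$ is even, of class $C^3$, zero at the origin, positive and non-decreasing on $(0,\infty)$, and constant outside a bounded set. It is *admissible* if $w'(x)\le2\delta x^{2\delta-1}$ for $x>0$. With $v=w(\infty)-w$, our criterion is

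$$
T(\zeta)=\int_{-1/2}^{1/2}v(\lambda/\epsilon)I_\zeta(\lambda)\,d\lambda . \tag{3}
$$

By Parseval's identity, $T(\zeta)$ differs from $-\int w(\lambda/\epsilon)I_\zeta(\lambda)\,d\lambda$ by a term free of $\zeta$.

### 1.4 Contributions of the Paper

1. We show that the Kullback–Leibler divergence between nearby trajectories is asymptotically $2\pi\delta\tan(\pi\delta)$ per unit of time-frequency area (Proposition 1).
2. We bound the probability that $T$ prefers a wrong trajectory. The exponent can be brought arbitrarily close to $\kappa(\delta)$ per unit of area (Proposition 2 and Lemma 1).
3. We find the pointwise minimax rate, and attain it with exponential tails (Theorem 1).
4. We find the exact asymptotic minimax risk under uniform loss (Theorem 2). This is the main result.

### 1.5 Connections with Recent Work

For a fixed pole, Giraitis, Hidalgo and Robinson (2001) proved $N$-consistency in parametric models. Hidalgo and Soulier (2004) and Hidalgo (2005) gave semiparametric estimators. The use of a demodulated likelihood comes from McCoy et al. (2007), although we need none of their distributional results. With constant $\xi$, (2) is the random modulation model studied by Kechagias, Pipiras and Zoubouloglou (2024). Work on time-varying long memory, such as Arteche and Martins (2025), varies the memory parameter and keeps the pole fixed.

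The closest work on moving frequencies is that of Omer and Torrésani (2013). They give an approximate likelihood algorithm for frequency-modulated Gaussian processes, building on the deformation models of Clerc and Mallat (2003). Guillaumin et al. (2017) develop parametric Whittle inference for modulated series, and Riedel (1994) treats a deterministic sinusoid of varying frequency. We know of no earlier minimax rate or constant for a drifting pole.

Exact constants under uniform loss go back to Korostelev (1993) and Donoho (1994) for Gaussian regression, where they come from an extremal problem in $L^2$. Here the extremal problem is in $L^1$, and the rate is the one familiar from edge estimation (Korostelev and Tsybakov, 1993).

Several of our tools are classical. Estimation by testing values a fixed distance apart is due to Huber (1968); see Puhalskii and Spokoiny (1998) for its role in large deviation efficiency. Pairwise comparison over a net follows Le Cam and Birgé (see Birgé, 2006). Approximate diagonalization by local Fourier bases is in the spirit of Kac, Murdock and Szegő (1953). The new difficulty is that the sdf is unbounded, so that a few large eigenvalues could destroy the exponential bounds.

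## 2 Distributional Results for the Demodulated Likelihood

### 2.1 The Information Between Two Trajectories

Let $\mathbb P_\xi$ be the law of the complete noise-free series $\{e(\Phi^\xi_t)Z_t\}_{t\in\mathbb Z}$, for a trajectory defined on $\mathbb R$. The data (2) can be generated from this series without knowing $\xi$. Lower bounds for $\mathbb P_\xi$ therefore apply to (2).

**Proposition 1 (The Area Law).** *Let $\epsilon\to0$ and $k\to\infty$. Let $G_N$ be continuous functions supported in $S$ that converge uniformly to $G$, with $k\int G_N\in\mathbb Z$. If $(\xi-\zeta)(u_0+hs)=\epsilon G_N(s)$ for all $s$, then*

$$
\mathrm{KL}(\mathbb P_\xi,\mathbb P_\zeta)=k\Big\{\mu\int|G|+o(1)\Big\},\qquad \mu=2\pi\delta\tan(\pi\delta).
$$

**Proof.** See Appendix A.3. ∎

The quantity $k\int|G_N|=N\int|\xi-\zeta|$ is the area between the trajectories, measured in cycles. The integrality condition says that the two phases agree again after the window.

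### 2.2 Large Deviations of the Criterion

For an admissible weight and $y\in[-\infty,\infty]$, define

$$
\mathcal E_w(y)=\int_{\mathbb R}\log\Big\{1+\frac{w(x+y)-w(x)}{2|x|^{2\delta}}\Big\}\,dx .
$$

For the true $\xi\in\mathcal H$ and candidates $\zeta_1,\zeta_2\in\mathcal H$, put $g_i(s)=(\xi-\zeta_i)(u_0+hs)/\epsilon$ on $S$. The trajectories, window, bandwidth, taper and weight may all vary with $N$, subject to four conditions.

- **(C1)** $h^\beta\le\epsilon\le N^{-c}$, $k\to\infty$ and $k\le2\log^2N$.
- **(C2)** The tapers are uniformly Lipschitz and converge uniformly to $\chi$. The square roots of the weights are constant outside a common bounded set, and converge in $C^3$ to the square root of an admissible weight $w$.
- **(C3)** Either $g_2\to g$ uniformly, or $\|g_2\|_\infty\to\infty$. In the second case we put $g\equiv\infty$.
- **(C4)** Either (i) $k^\delta\|g_1\|_\infty\to0$; or (ii) $\beta\le1$, $\|g_1\|_\infty\to0$, and $|g_2|\ge c$ on the support of the taper.

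Since $[g_2]_\beta\le2L$, every sequence has a subsequence that satisfies (C3).

**Proposition 2 (The Error Exponent).** *Along any sequence satisfying (C1)–(C4),*

$$
\limsup\frac1k\log\Pr\{T(\zeta_2)\ge T(\zeta_1)-\epsilon^{-2\delta}\}\le-\int\chi^2(s)\,\mathcal E_w\{g(s)\}\,ds .
$$

**Proof.** See Appendix A.4. ∎

We next construct weights that approach $|x|^{2\delta}$. For $K\ge1$, fix a smooth $\vartheta_K:[0,\infty)\to[0,1]$ that vanishes to all orders at zero, is positive on $(0,2K)$, equals one on $[1/K,K]$, and vanishes beyond $2K$. Put

$$
w_{K,d}(x)=\Big\{\int_0^{|x|}d\cdot y^{d-1}\,\vartheta_K(y)\,\mathrm dy\Big\}^2 .
$$

The weight $w_{K,\delta}$ is admissible, and we write $\mathcal E_K$ for its exponent.

**Lemma 1.** *For an admissible weight, $\mathcal E_w(y)$ is non-decreasing in $|y|$ and positive for $y\neq0$. If $y_K\to y\in[-\infty,\infty]$ as $K\to\infty$, then $\liminf\mathcal E_K(y_K)\ge\kappa(\delta)|y|$.*

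**Proof.** See Appendix A.2. ∎

## 3 Asymptotic Properties of the Estimators

A *$\rho$-net* for a window is a maximal subset of $\mathcal H$ whose members are more than $\rho$ apart in the supremum norm on that window. All nets are fixed before the data are seen.

### 3.1 Successive Demodulation and the Minimax Rate

Divide $[0,1]$ into $\lceil N^{1/(\beta+1)}\rceil$ equal cells, and use each cell as a window with $S=[0,1]$. Take the taper $\sin\pi s$, any fixed weight, and a $(1/\ell)$-net. Let $\epsilon_i=2^i/\ell$ for $0\le i\le i_1$, where $\log^2N\le2^{i_1}<2\log^2N$.

Let $\hat\zeta_{i_1}$ maximize $T$ over the net, with bandwidth $\epsilon_{i_1}$. For $i=i_1-1,\dots,0$, let $\hat\zeta_i$ maximize $T$, with bandwidth $\epsilon_i$, over the net points within $\epsilon_{i+1}$ of $\hat\zeta_{i+1}$. Put $\tilde\xi=\hat\zeta_0$ on the cell.

Let $T^*$ be the maximum found at stage $i_1$ on the first cell. Define $\hat\delta$ as the multiple of $1/\log N$ in $(0,1/2)$ nearest to $\log T^*/\{2\log(1/\epsilon_{i_1})\}$.

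**Theorem 1 (The Minimax Rate).** *Let $\beta>0$.*

*(a) Uniformly over $\xi\in\mathcal H$, cells $\mathcal I$ and $0\le y\le\log^2N$,*

$$
\Pr\Big\{\sup_{\mathcal I}|\tilde\xi-\xi|>yN^{-\beta/(\beta+1)}\Big\}\le Ce^{-cy},
\qquad
\Pr\Big\{|\hat\delta-\delta|>\frac{C\log\log N}{\log N}\Big\}\le Ce^{-c\log^2N}.
$$

*(b) For each $u\in[0,1]$,*

$$
\inf_{\hat\xi}\sup_{\xi\in\mathcal H}\mathrm E|\hat\xi(u)-\xi(u)|\asymp N^{-\beta/(\beta+1)}.
$$

**Proof.** See Appendix A.5. ∎

### 3.2 The Exact Risk under Uniform Loss

Define

$$
M_\beta=\inf\Big\{\int_{\mathbb R}|g|:\ g(0)=1,\ [g]_\beta\le1\Big\},\qquad
\epsilon_N=\Big(\frac{\log N}N\Big)^{\beta/(\beta+1)},
$$

$$
c^\star(\delta)=L^{1/(\beta+1)}\{2(\beta+1)M_\beta\,\kappa(\delta)\}^{-\beta/(\beta+1)} . \tag{4}
$$

Fix $\eta>0$ and $K\ge1$. Take $\epsilon=\epsilon_N$ and $h=\epsilon^{1/\beta}$, so that $k=\log N$. Let $S=[-K-1,K+1]$, and consider the windows $jh+hS$, $j\in\mathbb Z$, that lie in $[0,1]$. On each, use the weight $w_{K,\hat\delta}$ and an $\epsilon k^{-\gamma}$-net, where $\gamma=1/2$ if $\beta>1/2$ and $\gamma=\beta/2$ otherwise.

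Say that $\zeta$ *beats* $\zeta'$ if $T(\zeta)>T(\zeta')$. For $\beta>1/2$ the taper is $\chi_K(s)=\min\{1,(K+1-|s|)_+\}$. For $\beta\le1/2$ we discard the times at which the two candidates nearly coincide, by computing both criteria with the taper

$$
\chi_K(s)\min\{1,K^{1/\beta}\mathrm{dist}(s,S_0)\},\qquad S_0=\{s\in S:|\zeta-\zeta'|(jh+hs)\le\epsilon/K\}. \tag{5}
$$

Put $\hat c=(1+\eta)c^\star(\hat\delta)$. For $u\in[jh,jh+h)$, let

$$
\mathcal C(u)=\{\zeta(u):\ \zeta\text{ beats every }\zeta'\text{ with }|\zeta'(u)-\zeta(u)|\ge2\hat c\,\epsilon\},
$$

where $\zeta$ and $\zeta'$ range over the net. Two candidates cannot beat each other, so $\mathcal C(u)$ has diameter less than $2\hat c\epsilon$.

The estimate $\hat\xi_{K,\eta}(u)$ is the midrange of $\mathcal C(u)$, moved to the nearest point of the interval $\tilde\xi(u)\pm\epsilon\log^2N$. If $\mathcal C(u)$ is empty, or $u$ is too near $0$ or $1$ to have a window, we use $\tilde\xi(u)$.

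**Theorem 2 (The Exact Minimax Risk).** *Let $\beta>0$ and $0<\delta<1/2$.*

*(a) For each $\eta>0$ and all sufficiently large $K$,*

$$
\sup_{\xi\in\mathcal H}\Pr\{\|\hat\xi_{K,\eta}-\xi\|_\infty>(1+2\eta)c^\star(\delta)\epsilon_N\}\to0 .
$$

*(b) For each $c_0<c^\star(\delta)$,*

$$
\inf_{\hat\xi}\sup_{\xi\in\mathcal H}\Pr\{\|\hat\xi-\xi\|_\infty>c_0\epsilon_N\}\to1 .
$$

*This remains true if the estimator is given $f$ and the complete noise-free complex series.*

*(c) The minimax risk satisfies*

$$
\lim_{N\to\infty}\epsilon_N^{-1}\inf_{\hat\xi}\sup_{\xi\in\mathcal H}\mathrm E\|\hat\xi-\xi\|_\infty=c^\star(\delta).
$$

**Proof.** See Appendices A.6 and A.7. ∎

**Note I:** To first order, nothing is lost by not knowing $\delta$ or $f^\dagger$, by observing only the real part, or by adding noise of any fixed level.

**Note II:** For $\beta>1$ a window contains far more than $\sqrt N$ observations. A pole with non-zero slope then crosses about $\ell^2/N\to\infty$ Fourier frequencies within it. This is why we demodulate along curves.

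**Note III:** For the plain maximizer of $T$ (with $\beta>1/2$), the same argument gives only the constant $2c^\star(\delta)$. Taking the midrange removes the factor two.

## 4 Examples

### 4.1 Smoothness at Most One

If $\beta\le1$, every function in the definition of $M_\beta$ satisfies $|g(s)|\ge(1-|s|^\beta)_+$, and equality is allowed. Hence $M_\beta=2\beta/(\beta+1)$, and the minimax risk is asymptotic to

$$
L^{1/(\beta+1)}\Big\{\frac{\log N}{4\beta\kappa(\delta)N}\Big\}^{\beta/(\beta+1)} .
$$

The case $\beta=1$ is (1).

### 4.2 The Effect of Persistence

The function $\kappa$ is increasing, with $\kappa(\delta)\sim\pi^2\delta^2/2$ as $\delta\to0$, $\kappa(1/4)=(\pi-2)/4$, and $\kappa(\delta)\to1$ as $\delta\to1/2$. Thus the risk for $\beta=1$ and $\delta=1/4$ is asymptotic to $[L\log N/\{(\pi-2)N\}]^{1/2}$.

As $\delta\to1/2$ the divergence rate $\mu$ becomes infinite, but $c^\star(\delta)$ has a positive limit. The divergence therefore overstates the benefit of strong persistence.

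## 5 Implications for Confidence Bands

For large $K$, Theorems 1(a) and 2(a) show that the band

$$
\hat\xi_{K,\eta}(u)\pm(1+3\eta)\,c^\star(\hat\delta)\,\epsilon_N,\qquad 0\le u\le1,
$$

contains the whole trajectory with probability tending to one, uniformly over $\mathcal H$. By Theorem 2(b), any band of half-width $c_0\epsilon_N$ with $c_0<c^\star(\delta)$ has worst-case coverage tending to zero. The optimal width is thus the same, to first order, at every confidence level.

The band also provides a check on the fixed-pole model. Reject that model when no horizontal line lies in the band. The size of this test tends to zero, and its power tends to one against trajectories whose range exceeds $4(1+4\eta)c^\star(\delta)\epsilon_N$.

## 6 Discussion

The area law explains the rates. Over a window of relative length $h$, the class $\mathcal H$ permits a departure of height $h^\beta$, which encloses about $Nh^{\beta+1}$ cycles. A bounded number of cycles cannot be detected reliably, and this gives the pointwise rate. As $\beta\to\infty$ that rate approaches the rate $N^{-1}$ of a fixed pole. To exclude errors in all windows at once, the enclosed area must exceed $\log N/\{(\beta+1)\kappa(\delta)\}$, and this gives (4).

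The results assume Gaussianity and known $(\beta,L)$. Adaptation to unknown smoothness is not treated. The nets have polynomial size, but the estimators were designed for the proofs, and we make no claim about their performance in short records.

## References

Arteche, J. and Martins, L. F. (2025). Local Whittle estimation in time-varying long memory series. *J. Time Ser. Anal.*, **46**, 647–673.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, **42**, 273–325.

Clerc, M. and Mallat, S. (2003). Estimating deformations of stationary processes. *Ann. Statist.*, **31**, 1772–1821.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields*, **99**, 145–170.

Giraitis, L., Hidalgo, J. and Robinson, P. M. (2001). Gaussian estimation of parametric spectral density with unknown pole. *Ann. Statist.*, **29**, 987–1023.

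Gray, H. L., Zhang, N. F. and Woodward, W. A. (1989). On generalized fractional processes. *J. Time Ser. Anal.*, **10**, 233–257.

Guillaumin, A. P., Sykulski, A. M., Olhede, S. C., Early, J. J. and Lilly, J. M. (2017). Analysis of nonstationary modulated time series with applications to oceanographic surface flow measurements. arXiv:1605.09107.

Hidalgo, J. (2005). Semiparametric estimation for stationary processes whose spectra have an unknown pole. *Ann. Statist.*, **33**, 1843–1889.

Hidalgo, J. and Soulier, P. (2004). Estimation of the location and exponent of the spectral singularity of a long memory process. *J. Time Ser. Anal.*, **25**, 55–81.

Huber, P. J. (1968). Robust confidence limits. *Z. Wahrsch. Verw. Gebiete*, **10**, 269–278.

Kac, M., Murdock, W. L. and Szegő, G. (1953). On the eigenvalues of certain Hermitian forms. *J. Rational Mech. Anal.*, **2**, 767–800.

Kechagias, S., Pipiras, V. and Zoubouloglou, P. (2024). Cyclical long memory: decoupling, modulation, and modeling. arXiv:2403.07170.

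Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, **14**(2), 3–86.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.*, **38**, 737–743.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer.

McCoy, E. J., Olhede, S. C. and Stephens, D. A. (2007). Non-regular likelihood inference for seasonally persistent processes. arXiv:0709.0139.

Omer, H. and Torrésani, B. (2013). Estimation of frequency modulations on wideband signals; applications to audio signal analysis. arXiv:1305.3095.

Puhalskii, A. and Spokoiny, V. (1998). On large-deviation efficiency in statistical inference. *Bernoulli*, **4**, 203–272.

Riedel, K. S. (1994). Kernel estimation of the instantaneous frequency. *IEEE Trans. Signal Process.*, **42**, 2644–2649.

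## A Appendix: Proofs

### A.1 Notation and Elementary Bounds

In A.1, A.3 and A.4 we divide the data by $\{f^\dagger(0)\epsilon^{-2\delta}\}^{1/2}$. The envelope then has an sdf $F$ with

$$
F(\epsilon x)\asymp|x|^{-2\delta}\ \text{ for }|\epsilon x|\le\tfrac12,\qquad |x|^{2\delta}F(\epsilon x)\to1\ \text{ uniformly on bounded sets}. \tag{A.1}
$$

For a sequence $y$, write $\hat y(\lambda)=\sum y_te(-\lambda t)$, $(\Delta_jy)_t=y_{t+j}-y_t$ and $\Delta=\Delta_1$. Sequences act on $\ell^2(\mathbb Z)$ by multiplication, and $\|\cdot\|$ is the $\ell^2$ norm or the operator norm. The operators $q(D)$, $\Gamma$ and $Q$ multiply $\hat y$ by $q(\lambda/\epsilon)$, $F$ and $1/F$ respectively. We represent $Z=\Gamma^{1/2}\omega$, where $\omega$ is standard proper complex white noise.

If $\mathcal I$ is a set of $O(\ell)$ integers, then

$$
\|1_{\mathcal I}\Gamma^{1/2}\|\le Ck^\delta . \tag{A.2}
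$$

To see this, take $y$ supported in $\mathcal I$ and bound $\int F|\hat y|^2$. Use $|\hat y|^2\le C\ell\|y\|^2$ on $|\lambda|\le1/\ell$, and $F\le Ck^{2\delta}$ elsewhere.

Let $\|y\|_H^2=\int(1+\lambda^2/\epsilon^2)^\delta|\hat y|^2$, so that $\|Q^{1/2}y\|\le C\|y\|_H$. Then

$$
\|my\|_H\le C(\|m\|_\infty+\epsilon^{-1}\|\Delta m\|_\infty)\|y\|_H . \tag{A.3}
$$

With the exponent $\delta$ replaced by $0$ this is trivial. With exponent $1$ it is the product rule for $\Delta$. Interpolation between these weighted $L^2$ spaces gives (A.3).

For a centred Gaussian vector $Y$, convexity gives $\mathrm E\exp\{\|Y\|^2/(4\mathrm E\|Y\|^2)\}\le\sqrt2$. Hence

$$
\Pr\{\|Y\|^2>y\,\mathrm E\|Y\|^2\}\le2e^{-y/4}. \tag{A.4}
$$

**Packets.** Suppose that $\epsilon\to0$, $k\to\infty$, and $g_N\to g$ uniformly, where $g$ is bounded and uniformly continuous. Let $U_t=e(k\int^{s_t}g_N)$.

Choose integers $n$ with $n\epsilon\to\infty$ and $n\epsilon\le\sqrt k$. Let $n\epsilon$ grow so slowly that its product with the largest oscillation of $g_N$ on intervals of length $k^{-1/2}$ tends to zero. One choice serves for any finite number of sequences $g_N$.

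Cut $\mathbb Z$ into blocks of length $n$. On a block starting at $t_0$, let $\psi^x_t=n^{-1/2}e(\epsilon xt)$, and let $\psi^x$ vanish elsewhere. We call $(s_{t_0},x)$ its location. The vectors with $\epsilon x\in n^{-1}\mathbb Z\cap(-1/2,1/2]$ form an orthonormal basis, and we call them *packets*.

Packet locations form a lattice with vanishing mesh and $k$ points per unit area. On the box $\mathcal B=S\times\{1/R\le|x|\le R\}$ it follows that $k^{-1}\sum_{\mathcal B}\Psi\to\iint_{\mathcal B}\Psi$ for continuous $\Psi$.

The following hold uniformly for locations in $\mathcal B$, with $x'=x+g_N(s)$ and some scalar $|\alpha|=1$:

$$
\|\Gamma^{1/2}\psi^x-|x|^{-\delta}\psi^x\|_H\to0,\qquad \|U\psi^x-\alpha\psi^{x'}\|_H\to0, \tag{A.5}
$$

$$
\|Q^{1/2}\psi^{x'}-|x'|^\delta\psi^{x'}\|\to0,\qquad \|v^{1/2}(D)\psi^{x'}-v^{1/2}(x')\psi^{x'}\|\to0. \tag{A.6}
$$

Indeed, in the variable $y=\lambda/\epsilon$, the Fejér kernel $|\hat\psi^x|^2d\lambda$ is a probability measure with density at most $C/\{n\epsilon(y-x)^2\}$. Since $2\delta<1$, this bound and (A.1) give the first, third and fourth statements. They also show that $\|\psi^{x'}\|_H\le C$. For the second statement, the choice of $n$ gives $U\psi^x=\alpha(1+m)\psi^{x'}$ with $\|m\|_\infty=o(1)$ and $\|\Delta m\|_\infty=o(\epsilon)$, where $m$ is continued by constants outside the block. Now apply (A.3).

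### A.2 The Constants, and Proof of Lemma 1

Let $b(x)=|1+1/x|^{2\delta}$. Solving the inequality shows that $\{x:|\log|1+1/x||>y\}$ has measure $2/\sinh y$. Integrating over level sets therefore gives

$$
\int\log\frac{1+b}{2\sqrt b}\,dx=\kappa,\qquad
\frac12\int(b+b^{-1}-2)\,dx=4\delta\int_0^\infty\frac{\sinh2\delta y}{\sinh y}\,dy=\mu .
$$

The reflection $x\mapsto-1-x$ exchanges $b$ and $1/b$. Put $\upsilon_\tau=(1-\tau+\tau b)^{-1}$ for $0<\tau<1$. Averaging each integrand below with its reflection, we obtain

$$
\int(b-1-\log b)=\mu,\qquad\int(\upsilon_{1/2}-1)(1-b)=\mu,\qquad\int(\upsilon_{1/2}-1-\log\upsilon_{1/2})=\kappa . \tag{A.7}
$$

To prove Lemma 1, let $p_z(x)=\{2|x|^{2\delta}-w(x)+z\}^{-1}$, and write $\{w\le z\}=[-x_z,x_z]$ for $0<z<w(\infty)$. The integrand of $\mathcal E_w(y)$ equals $\int_{w(x)}^{w(x+y)}p_z(x)\,dz$. By Fubini's theorem,

$$
\mathcal E_w(y)=\int_0^{w(\infty)}\!\int_{-x_z}^{x_z}\{p_z(x)-p_z(x-y)\}\,dx\,dz
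=\int_0^{|y|}\!\int_0^{w(\infty)}\{p_z(x_z-a)-p_z(x_z+a)\}\,dz\,da .
$$

Admissibility makes $p_z$ strictly decreasing in $|x|$. The last integrand is thus positive, which proves the first claim.

As $K\to\infty$, $w_{K,\delta}\to|x|^{2\delta}$ locally uniformly and $x_z\to z^{1/(2\delta)}$. Substituting $t=az^{-1/(2\delta)}$, the limiting integrand has $z$-integral

$$
2\delta\int_0^\infty\Big\{\frac1{1+|1-t|^{2\delta}}-\frac1{1+(1+t)^{2\delta}}\Big\}\frac{dt}t
=\delta\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{\tanh(\delta\log|x|)}{x-1}\,dx
=\delta\int_0^\infty\frac{2\tanh(\delta\log x)}{x^2-1}\,dx=\kappa .
$$

Fatou's lemma gives the second claim. ∎

### A.3 The Exact Likelihood Ratio, and Proof of Proposition 1

Let $U=e(\Phi^\xi-\Phi^\zeta)$. A constant phase does not affect the law of $Z$, so we may take $V=U-1$ to have finite support $\mathcal I$.

The variables $(QZ)_t$, $t\in\mathcal I$, span the orthogonal complement of the variables $Z_t$, $t\notin\mathcal I$. Given the latter, $Z_{\mathcal I}$ therefore has precision matrix $Q_{\mathcal{II}}$ and residual $Q_{\mathcal{II}}^{-1}(QZ)_{\mathcal I}$. Multiplication by $U$ has unit Jacobian. Comparing conditional densities under $\mathbb P_\xi$ gives

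$$
\Lambda=\log\frac{d\mathbb P_\zeta}{d\mathbb P_\xi}=-2\,\mathrm{Re}\langle VZ,QZ\rangle-\langle VZ,QVZ\rangle=\langle\omega,(\mathrm{Id}-B)\omega\rangle, \tag{A.8}
$$

where $B=(\mathrm{Id}+E)^*(\mathrm{Id}+E)$, and $E=Q^{1/2}V\Gamma^{1/2}$ has finite rank.

Now $2\,\mathrm{Re}\,\mathrm{tr}E=2\,\mathrm{Re}\sum V_t=-\|V\|^2$. Computing $\|E\|_{\rm HS}^2$ in the frequency domain, we find

$$
\mathrm{KL}(\mathbb P_\xi,\mathbb P_\zeta)=\mathrm{tr}(B-\mathrm{Id})=\int|\hat V(\nu)|^2\mathcal D(\nu)\,d\nu,\qquad
\mathcal D(\nu)=\int\Big\{\frac{f(\lambda)}{f(\lambda+\nu)}-1\Big\}d\lambda . \tag{A.9}
$$

Let $b_\nu$ be the ratio in braces. By periodicity $\int\log b_\nu=0$, so $\mathcal D(\nu)=\int(b_\nu-1-\log b_\nu)$. Put $\lambda=\nu x$. Then $b_\nu\to b(x)$ as $\nu\to0$, with $b_\nu\asymp b$ for $|x|\le2$ and $|\log b_\nu|\le C/|x|$ otherwise. Dominated convergence and (A.7) give $\mathcal D(\nu)\sim\mu|\nu|$. As $\mathcal D$ is bounded, we also have $\mathcal D(\nu)\le C|\nu|$.

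The Fourier series $|\nu|(1-|\nu|)=\sum_{j\ge1}|e(j\nu)-1|^2/(2\pi^2j^2)$ gives

$$
\frac1k\int|\hat V|^2|\nu|(1-|\nu|)\,d\nu=\frac1k\sum_{j\ge1}\frac{\|\Delta_jU\|^2}{2\pi^2j^2}
\longrightarrow\int\!\!\int_0^\infty\frac{|e\{yG(s)\}-1|^2}{2\pi^2y^2}\,dy\,ds=\int|G| .
$$

Here $y=j\epsilon$, and the convergence is dominated because $\|\Delta_jU\|^2\le C\ell\min(1,j\epsilon)^2$. For fixed $\nu_0>0$, the mass of $|\hat V|^2$ on $|\nu|>\nu_0$ is $O(\|\Delta V\|^2)=O(k\epsilon)=o(k)$. Proposition 1 follows. ∎

The lower bound needs two further facts.

**Lemma 2.** *In the setting of Proposition 1, $\|B-\mathrm{Id}\|_{\rm HS}^2=O(k^{1+2\delta})$. Uniformly over packets $\psi$ located at $(s,x)\in\mathcal B$, we have $\langle\psi,B\psi\rangle=|1+G(s)/x|^{2\delta}+o(1)$.*

**Proof.** Since $\langle\psi,B\psi\rangle=\|Q^{1/2}U\Gamma^{1/2}\psi\|^2$, the second claim follows from (A.3), (A.5) and (A.6).

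For the first claim, take a unit vector $z$ and put $y=\Gamma^{1/2}z$. If $\hat z$ vanishes on $|\lambda|\le\epsilon$, then $\|y\|_H\le C$, and (A.3) gives $\|Ez\|\le C$. If $\hat z$ is supported on $|\lambda|\le\epsilon$, then $\|\Delta y\|\le C\epsilon$, and (A.2) gives

$$
\|Ez\|\le C\{\|Vy\|+\epsilon^{-1}\|\Delta(Vy)\|\}\le Ck^\delta .
$$

Thus $\|B\|\le Ck^{2\delta}$.

The inverse of $\mathrm{Id}+E$ is obtained by replacing $V$ with $\bar V$. Proposition 1 with $-G_N$ therefore gives $\mathrm{tr}(B^{-1}-\mathrm{Id})=O(k)$. Each eigenvalue $a$ of $B$ satisfies $(a-1)^2=a(a+a^{-1}-2)$, so

$$
\|B-\mathrm{Id}\|_{\rm HS}^2\le\|B\|\,\mathrm{tr}(B+B^{-1}-2\,\mathrm{Id})=O(k^{1+2\delta}).\qquad∎
$$

### A.4 Proof of Proposition 2

We may pass to subsequences freely. We write $\chi,\sigma,v,w$ both for the terms of the sequences in (C2) and for their limits.

Continue $g_i$ by constants outside $S$. Let $U_i=e(k\int^{s_t}g_i)$, with the constant of integration chosen so that $U_i=e(\Phi^\xi-\Phi^{\zeta_i})$ on the window. Put

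$$
m_i=\chi U_i,\qquad H_i=U_i^*v^{1/2}(D)\,m_i\,\Gamma^{1/2},\qquad A_i=H_i^*H_i,\qquad A=A_2-A_1 .
$$

If $X$ were replaced by $e(\Phi^\xi)Z$, then $T(\zeta_i)$ would equal $\langle\omega,A_i\omega\rangle$. Define the corresponding symbols

$$
a_1(s,x)=\chi^2(s)v(x)|x|^{-2\delta},\qquad a_2(s,x)=\chi^2(s)v\{x+g(s)\}|x|^{-2\delta},
$$

with $a_2=0$ if $g\equiv\infty$.

**Step 1: traces.** For any finitely supported $m$,

$$
\mathrm E\|v^{1/2}(D)mZ\|^2=\epsilon\int|\hat m(\nu)|^2q_N(\nu/\epsilon)\,d\nu,\qquad q_N(y)=\int v(x)F\{\epsilon(x-y)\}\,dx. \tag{A.10}
$$

By (A.1), $q_N(y)\le C(1+|y|)^{-2\delta}$ for $|\epsilon y|\le1/2$, and $q_N(y)\to\int v(x+y)|x|^{-2\delta}dx$ locally uniformly.

Let $\pi_N$ be the image of $\ell^{-1}|\hat m_2(\nu)|^2d\nu$ under $\nu\mapsto\nu/\epsilon$. Suppose first that $g$ is finite. The second moments of $\pi_N$ are bounded, because $\|\Delta m_2\|^2\le C\ell\epsilon^2$. If $j\epsilon\to y$, its Fourier transform at $j\epsilon$ is

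$$
\ell^{-1}\sum_t m_{2,t+j}\bar m_{2,t}\longrightarrow\int\chi^2(s)\,e\{yg(s)\}\,ds .
$$

Hence $\pi_N$ converges weakly to the image of $\chi^2ds$ under $g$. The same argument applies to $m_1$, with limit function zero.

Suppose next that $p=\|g_2\|_\infty\to\infty$. Since $[g_2]_\beta\le2L$, we may assume that $g_2/p$ converges to a non-zero polynomial. If $p\epsilon\to0$, apply the preceding argument with $p\epsilon$ in place of $\epsilon$. The limit has no atom at zero, so $\pi_N$ gives vanishing mass to bounded sets.

For the remaining case, note that members of $\mathcal H$ oscillate by at most $Ch^{\min(\beta,1)}\le CN^{-c}$ on the window. If $m_t=\chi(s_t)e(\phi_t)$ and $|\Delta\phi-\nu_0|\le CN^{-c}$ on the window, then

$$
\int|e(\nu)-e(\nu_0)|^2|\hat m(\nu)|^2d\nu=\sum_t|m_{t+1}-e(\nu_0)m_t|^2\le C\ell N^{-c}. \tag{A.11}
$$

When $p\epsilon$ stays away from zero, this applies to $m_2$ with $c\le|\nu_0|\le1/2$. Again $\pi_N$ gives vanishing mass to bounded sets. In every case, therefore,

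$$
k^{-1}\mathrm{tr}A_i\to\iint a_i . \tag{A.12}
$$

**Step 2: the conjugate term and the noise.** We have $T(\zeta_i)=\|Y_i+Y_i'\|^2$. Here $\|Y_i\|^2=\langle\omega,A_i\omega\rangle$, and $Y_i'$ comes from $e(-\Phi^\xi)\bar Z+W$.

The noise contributes $O(k\epsilon^{2\delta})$ to $\mathrm E\|Y_i'\|^2$. For the conjugate term, use (A.10), with $F$ reflected, and (A.11) with $\phi=-\Phi^\xi-\Phi^{\zeta_i}$. The corresponding $\nu_0$ is at least $2\xi_*$ from the integers, so $\mathrm E\|Y_i'\|^2\le CkN^{-c}$.

By (A.4), outside an event of probability at most $8e^{-k^2/4}$,

$$
|T(\zeta_i)-\langle\omega,A_i\omega\rangle|\le Ck^3N^{-c}\to0,\qquad i=1,2 .
$$

The margin $\epsilon^{-2\delta}$ is a constant in our normalization. It thus suffices to bound $\Pr\{\langle\omega,A\omega\rangle\ge-C\}$.

**Step 3: the largest eigenvalue of $A$ is at most $1+o(1)$.** Take a unit vector $z$ and put $y=\chi\Gamma^{1/2}z$. Since $\|U_1y\|=\|U_2y\|$,

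$$
\langle z,Az\rangle=\|\sigma(D)U_1y\|^2-\|\sigma(D)U_2y\|^2. \tag{A.13}
$$

The operator $\sigma(D)-\sigma(\infty)$ is a convolution with coefficients $|c_j|\le C\epsilon(1+|j|\epsilon)^{-3}$, so that $\sum|jc_j|\le C/\epsilon$. Shifts commute with $\Gamma$, and $\Delta_jm$ is, up to sign, a sum of $|j|$ shifts of $\Delta m$. By (A.2), the commutator satisfies

$$
\|[\sigma(D),m_1]\Gamma^{1/2}\|\le C\epsilon^{-1}\|(\Delta m_1)\Gamma^{1/2}\|\le C(\|g_1\|_\infty+k^{-1})k^\delta .
$$

Admissibility and (A.1) give $\|\sigma(D)\Gamma^{1/2}\|\le1+o(1)$. Under (C4)(i), the first term of (A.13) is therefore at most $1+o(1)$, as required. Taking $U_1=1$ shows also that $\|\sigma(D)y\|^2\le1+o(1)$ in either case.

Now assume (C4)(ii). Put $p=\|g_2\|_\infty$ and $j=\lceil1/(8p\epsilon)\rceil$, so that $j\epsilon\le C$ and $1/8\le jp\epsilon\le5/8$. Since $\beta\le1$, the functions $g_2$ are equicontinuous and have bounded oscillation. Hence $|g_2|\ge cp$ within $j$ time steps of the support of $y$. Over $j$ steps the phase of $U_2$ then changes by between $c$ and $5/8$ of a cycle, so $|\Delta_jU_2|\ge c$ on that support. The product rule gives

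$$
c\|y\|^2\le\|\Delta_jy\|^2+\|\Delta_j(U_2y)\|^2 .
$$

For any $\tau>0$ and large $N$, we have $|e(j\lambda)-1|^2\le\tau+C_\tau w(\lambda/\epsilon)$. Choosing $\tau$ small yields

$$
\|y\|^2\le C\{\|\sigma(D)y\|^2+\|\sigma(D)U_2y\|^2\}.
$$

The convolution argument also gives $\|[w(D),U_1]\|\le C\|g_1\|_\infty\to0$. So the first term of (A.13) is $\|\sigma(D)y\|^2+o(1)\|y\|^2$, and

$$
\langle z,Az\rangle\le\{1+o(1)\}\|\sigma(D)y\|^2-\{1-o(1)\}\|\sigma(D)U_2y\|^2\le1+o(1).
$$

**Step 4: the determinant.** Let $P_i$ be diagonal in the packet basis, with entry $a_i^{1/2}(s,x)$ for packets in $\mathcal B$ and zero for the others. By (A.5) and (A.6), $\|(H_i-P_i)\psi\|\to0$ uniformly over packets in $\mathcal B$, except when $i=2$ and $g\equiv\infty$. Subtracting the contribution of these packets from (A.12) gives

$$
k^{-1}\|H_i-P_i\|_{\rm HS}^2\to\iint_{\mathcal B^c}a_i .
$$

In the exceptional case $P_2=0$, and this is (A.12) itself.

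Put $A'=P_2^2-P_1^2$. By the Cauchy–Schwarz inequality, $\limsup k^{-1}\|A-A'\|_{\rm tr}\to0$ as $R\to\infty$. Both $A$ and $A'$ are eventually at most $3/2$, the latter because $a_2-a_1\le1$. Differentiating along the segment between them shows that

$$
|\log\det(\mathrm{Id}-A/2)-\log\det(\mathrm{Id}-A'/2)|\le2\|A-A'\|_{\rm tr}.
$$

Letting $N\to\infty$ and then $R\to\infty$, we obtain

$$
\frac1k\log\det(\mathrm{Id}-A/2)\to\iint\log\Big(1+\frac{a_1-a_2}2\Big)\ge\int\chi^2\,\mathcal E_w(g)\,ds .
$$

The inequality uses $\log(1+\chi^2z)\ge\chi^2\log(1+z)$ for $z>-1$. Finally, $\mathrm E\exp(\langle\omega,A\omega\rangle/2)=1/\det(\mathrm{Id}-A/2)$, and Markov's inequality completes the proof. ∎

### A.5 Proof of Theorem 1

**Nets.** Consider the functions on $S$ with $[g]_\beta\le1$ whose Taylor polynomial of degree $r$ at a given point is zero. They can be covered by $\exp(C\rho^{-1/\beta})$ uniform balls of radius $\rho$ (Kolmogorov and Tikhomirov, 1959). We cover the Taylor polynomials separately. It follows that the number of points of a $\rho$-net within distance $\rho'$ of a given function is at most

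$$
C(1+\rho'/\rho)^{r+1}\exp\{C(h^\beta/\rho)^{1/\beta}\}. \tag{A.14}
$$

**Part (a).** Here $h^\beta\le1/\ell$. Multiplying the weight by a small constant makes it admissible, and changes no maximizer. Let $\zeta_1$ be a net point within $1/\ell$ of $\xi$. At stage $i$ we have $k=2^i$ and $\|g_1\|_\infty\le1/k$, so (C4)(i) holds as $i\to\infty$.

We claim that there are $c$ and $i_0$ such that, for $i_0\le i\le i_1$ and $\|\zeta-\zeta_1\|_\infty>\epsilon_i$,

$$
\Pr\{T(\zeta)\ge T(\zeta_1)-\epsilon_i^{-2\delta}\}\le\exp(-c2^i). \tag{A.15}
$$

Otherwise there would be a sequence with $i\to\infty$ along which $k^{-1}\log\Pr\to0$. A subsequence satisfies (C3), with $g\equiv\infty$ or with $g$ continuous and not identically zero. This contradicts Proposition 2 and Lemma 1.

Let $\Omega_i$ be the event that, at stage $i$, $\zeta_1$ beats every net point whose distance from it lies in $(\epsilon_i,4\epsilon_i]$. For $i=i_1$ we drop the upper limit. By (A.14) and (A.15), $\Pr(\Omega_i^c)\le C\exp(-c2^i)$. At the top stage this uses the fact that the net has $O(N^{r+1})$ points.

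Suppose that $\Omega_i,\dots,\Omega_{i_1}$ all occur. If $\hat\zeta_{j+1}$ is within $\epsilon_{j+1}$ of $\zeta_1$, then the search set at stage $j$ contains $\zeta_1$ and lies within $4\epsilon_j$ of it. By induction, $\|\hat\zeta_i-\zeta_1\|_\infty\le\epsilon_i$. The later stages move the estimate by at most $2\epsilon_i$ in total, so the final error is at most $4\epsilon_i$. Summing the failure probabilities proves the first bound.

At the top stage, (A.15) and $T\ge0$ give $T^*\ge\epsilon^{-2\delta}$. Also $\mathrm ET(\zeta)\le Ck\epsilon^{-2\delta}$ for every $\zeta$, by (A.10), so (A.4) gives $T^*\le Ck^2\epsilon^{-2\delta}$. Both inequalities hold outside an event of probability $Ce^{-c\log^2N}$. As $\log(1/\epsilon)\asymp\log N$, the second bound follows.

**Part (b).** The upper bound follows by integrating (a). For the lower bound, take a smooth compactly supported $g$ with $g(0)=1$ and $\int g=0$, and let $h=N^{-1/(\beta+1)}$. Compare the constant trajectory $1/4$ with $1/4+ah^\beta g\{(\cdot-u)/h\}$, which lies in $\mathcal H$ for small $a$. By (A.9), their divergence is at most

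$$
C\int|\nu||\hat V|^2\,d\nu\le C\|V\|\,\|\Delta V\|\le Ca^2 .
$$

For small $a$, Pinsker's inequality bounds the total variation distance by $1/2$. The two trajectories differ by $ah^\beta$ at $u$, so the minimax risk is at least $cah^\beta$. ∎

### A.6 Proof of Theorem 2: The Upper Bound

Scaling shows that the infimum of $\int|g|$, subject to $[g]_\beta\le2L$ and $|g(s)|\ge2a$ for some $s$, is $2M_\beta L^{-1/\beta}a^{1+1/\beta}$. By (4),

$$
\kappa\cdot2M_\beta L^{-1/\beta}a^{1+1/\beta}=\frac{(a/c^\star)^{1+1/\beta}}{\beta+1},\qquad c^\star=c^\star(\delta). \tag{A.16}
$$

Put $c_1=(1+\eta/2)c^\star$. In each window, let $\zeta_1$ be a net point within $\epsilon k^{-\gamma}$ of $\xi$. Call a net point $\zeta$ a *rival* if $|\zeta-\zeta_1|\ge2c_1\epsilon$ somewhere on $[jh,jh+h]$. Call the window *bad* if $\zeta_1$ fails to beat some rival under some weight $w_{K,d}$, where $d$ is a possible value of $\hat\delta$ within $C\log\log N/\log N$ of $\delta$.

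**The exponent of one comparison.** Any sequence of such comparisons has a subsequence satisfying (C1)–(C4). Case (i) of (C4) applies when $\beta>1/2$, and case (ii) applies otherwise.

In the limit, either $g\equiv\infty$, or $[g]_\beta\le2L$ and $\sup_{[0,1]}|g|\ge2c_1$. By (5), the limiting taper equals one wherever $|s|\le K$ and $|g(s)|>(1+2L)/K$. Let $E_K$ be the infimum of $\int\chi^2\mathcal E_K(g)$ over all pairs $(\chi,g)$ with these properties. By Proposition 2, each comparison fails with probability at most $N^{-E_K+o(1)}$, uniformly.

Take nearly minimizing pairs $(\chi^{(K)},g_K)$ and let $K\to\infty$. Along a subsequence, one of two things happens.

- The $g_K$ are infinite, or their Taylor polynomials at zero are unbounded. Then, along a further subsequence, $|g_K|\to\infty$ almost everywhere.
- The $g_K$ converge locally uniformly to some $g$ with $[g]_\beta\le2L$ on $\mathbb R$ and $\sup|g|\ge2c_1$.

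In both cases $\chi^{(K)}\to1$ wherever the limit of $|g_K|$ is non-zero. Fatou's lemma, Lemma 1 and (A.16) give

$$
\liminf_{K\to\infty}E_K\ge\frac{(c_1/c^\star)^{1+1/\beta}}{\beta+1}>\frac1{\beta+1}.
$$

**Counting comparisons.** Since $\gamma<\beta$, (A.14) shows that there are $N^{o(1)}$ rivals within distance $k\epsilon$ of $\zeta_1$, and at most $N^{r+1+o(1)}$ in all. For rivals beyond distance $k\epsilon$ the limit is $g\equiv\infty$, so their exponent is at least $2K\mathcal E_K(\infty)$. This tends to infinity with $K$.

There are $N^{o(1)}$ values of $d$ and at most $N^{1/(\beta+1)}$ windows. For large $K$, the probability that some window is bad is therefore at most

$$
N^{1/(\beta+1)+o(1)}\{N^{-E_K}+N^{r+1-2K\mathcal E_K(\infty)}\}=O(N^{-c}).
$$

**Conclusion.** By Theorem 1(a), outside an event of probability $Ce^{-c\log^2N}$, the estimate $\hat\delta$ is one of the values $d$ above, $\hat c\ge c_1$, and $\|\tilde\xi-\xi\|_\infty\le\epsilon\log^2N$. The final projection then cannot increase the error, and it keeps the error below $2\epsilon\log^2N$.

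If in addition no window is bad, then $\zeta_1(u)\in\mathcal C(u)$ for every $u$ that has a window. The error at such points is at most

$$
(\hat c+k^{-\gamma})\epsilon\le(1+2\eta)c^\star\epsilon .
$$

The two end strips meet $O(\log N)$ cells of Theorem 1. The error there exceeds $c^\star\epsilon$ with probability at most $C\log N\exp\{-c(\log N)^{\beta/(\beta+1)}\}$.

This proves (a), with failure probability $o(\log^{-2}N)$. The error is always bounded, so we also have

$$
\sup_{\xi\in\mathcal H}\mathrm E\|\hat\xi_{K,\eta}-\xi\|_\infty\le\{(1+2\eta)c^\star+o(1)\}\epsilon_N .
$$

As $\eta$ is arbitrary, the upper bound in (c) follows. ∎

### A.7 Proof of Theorem 2: The Lower Bound

**The hypotheses.** Let $0<c_0<c^\star$. By (A.16), there is a function $g$ with

$$
[g]_\beta<L,\qquad g(0)>c_0,\qquad 2\kappa\int|g|<\frac1{\beta+1}.
$$

Comparison with Taylor polynomials on unit intervals shows that $g,\dots,g^{(r)}$ are bounded. Multiplying by a sufficiently wide smooth cutoff therefore preserves all three inequalities. We may thus take $g$ to be supported in a compact interval $S$.

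Take $\epsilon=\epsilon_N$, $h=\epsilon^{1/\beta}$ and $k=\log N$. Choose $a_N\to1$ with $2ka_N\int g\in\mathbb Z$. Place $J\asymp1/h$ disjoint windows $u_j+hS$ in $[0,1]$, separated by a large fixed multiple of $h$. For $\theta\in\{-1,1\}^J$ put

$$
\xi_\theta(u)=\frac14+a_N\epsilon\sum_{j=1}^J\theta_j\,g\Big(\frac{u-u_j}h\Big).
$$

The separation and the boundedness of $g^{(r)}$ ensure that $\xi_\theta\in\mathcal H$ for large $N$.

An estimator with error at most $c_0\epsilon$ determines $\theta$. Under the uniform prior on $\theta$, the probability of exact recovery is maximized by maximum likelihood. That rule fails if $\Lambda_j>0$ for some $j$, where $\Lambda_j$ is the log-likelihood ratio for reversing $\theta_j$. It thus suffices to show that

$$
\mathbb P_{\xi_\theta}\{\Lambda_j\le0\text{ for all }j\}\to0\quad\text{uniformly in }\theta. \tag{A.17}
$$

Each $\Lambda_j$ has the form (A.8), with the same $\omega$ and with $G=2\theta_jg$. Long memory makes these variables dependent. We handle this by changing the law of $\omega$ on disjoint sets of coordinates.

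**A change of measure for each window.** The integral

$$
\int(\upsilon_\tau-1)(1-b)\,dx=\int\frac{\tau(1-b)^2}{1-\tau+\tau b}\,dx
$$

is strictly increasing in $\tau$, and $\int(\upsilon_\tau-1-\log\upsilon_\tau)\,dx$ is continuous in $\tau$. From now on let $b=b(s,x)=|1+G(s)/x|^{2\delta}$ in the definition of $\upsilon_\tau$. This multiplies each integral over $x$ by $|G(s)|$. By (A.7), we can fix $\tau$ slightly above $1/2$, and then a large box $\mathcal B$, such that

$$
\iint_{\mathcal B}(\upsilon_\tau-1)(1-b)>\mu\int|G|,\qquad
\mathcal K:=\iint_{\mathcal B}(\upsilon_\tau-1-\log\upsilon_\tau)<\frac1{\beta+1}. \tag{A.18}
$$

Under $\mathbb P_{\xi_\theta}$, the coordinates of $\omega$ in the packet basis are independent with unit variance. Let $\mathbb Q_j$ give variance $\upsilon_\tau(s,x)$ to the coordinates in the box of window $j$, and leave the others unchanged.

By Proposition 1, Lemma 2 and (A.18),

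$$
\frac1k\mathrm E_{\mathbb Q_j}\Lambda_j=\frac1k\mathrm{tr}(\mathrm{Id}-B)+\frac1k\sum_{\mathcal B}(\upsilon_\tau-1)(1-\langle\psi,B\psi\rangle)
$$

has a positive limit. Also $\mathrm{var}_{\mathbb Q_j}\Lambda_j\le C\|B-\mathrm{Id}\|_{\rm HS}^2=o(k^2)$. These statements hold along any sequence of windows and signs, so

$$
\max_j\mathbb Q_j(\Lambda_j\le0)\to0. \tag{A.19}
$$

**Mixing over windows.** The densities $\mathcal L_j=d\mathbb Q_j/d\mathbb P_{\xi_\theta}$ involve disjoint sets of coordinates. They are therefore independent under $\mathbb P_{\xi_\theta}$, with mean one. Under $\mathbb Q_j$, $\log\mathcal L_j$ has mean $k\{\mathcal K+o(1)\}$ and variance $O(k)$.

Fix $\mathcal K'$ with $\mathcal K<\mathcal K'<1/(\beta+1)$. The truncated densities $\mathcal L_j1\{\mathcal L_j\le N^{\mathcal K'}\}$ then have means tending uniformly to one. Their average has variance at most $N^{\mathcal K'}/J\to0$. Hence $J^{-1}\sum\mathcal L_j\to1$ in $L^1(\mathbb P_{\xi_\theta})$, and (A.19) gives

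$$
\mathbb P_{\xi_\theta}\{\Lambda_j\le0\text{ for all }j\}\le\frac1J\sum_{j=1}^J\mathbb Q_j(\Lambda_j\le0)+o(1)\longrightarrow0 .
$$

This is (A.17), and it proves (b). The lower bound in (c) follows from (b) by Markov's inequality. ∎
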